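\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\Sph}{\mathbb{S}^{d-1}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\fNN}{f_{\mathsf{NN}}}
\newcommand{\eps}{\epsilon}
\newcommand{\op}{\mathrm{op}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\cost}{cost}
\DeclareMathOperator{\code}{code}

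\title{On the cost of symmetry in deep learning:\\ higher moments give sharp exponents}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Abbe and Boix-Adser\`a proved that $G$-equivariant noisy gradient descent (GD) needs a training budget of order $1/\cC$, where the $G$-alignment $\cC$ is a second moment of the orbit of the target. We prove, under the same hypotheses, that it needs a budget of order $q^2/\cC_q$, where $\cC_q$ is the corresponding $q$-th moment quantity. This holds for every $q\ge2$ such that $\cC_q$ is small compared with the desired decrease in loss. Below that budget, the success probability is exponentially small in $q$. As applications, (i) we square the earlier lower bound for linear functions and for quadratic forms with flat spectrum, which is then tight up to constants; (ii) we show that a random spherical harmonic of degree $l\ge3$ in dimension $d$ costs $d^{l^2/(l-1)}$ up to logarithmic factors, where the alignment gives only $d^l$. The matching upper bound in (ii) uses equivariant GD on a purpose-built architecture.
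\end{abstract}

\section{Introduction}

A fully-connected (FC) network with Gaussian weights has no preferred coordinate system, and gradient descent does not give it one. Learning a target $f$ is therefore exactly as hard for it as learning any rotation of $f$. This observation of Ng \cite{Ng04} turns a question about one function into a question about a class of functions, and it applies to any symmetry of the training algorithm.

\begin{definition}[Equivariance \cite{Ng04,LZA21,AB22}]\label{def:equi}
Let a group $G$ act on $\cX$, and write $g(\cD)$ for the law of $(g(x),y)$ when $(x,y)\sim\cD$. A randomized map $\mathcal A$ from data distributions to predictors is $G$-equivariant if $\mathcal A(\cD)$ and $\mathcal A(g(\cD))\circ g$ have the same law for all $\cD$ and all $g\in G$.
\end{definition}

Abbe and Boix-Adser\`a \cite{AB22} made the observation quantitative for noisy GD and every compact group. They attach to the target a number $\cC$, its $G$-alignment, and show that training costs at least of order $1/\cC$. This suffices to decide which functions FC networks can weak-learn at polynomial cost. But the alignment is a coarse statistic. It takes the same value on all unit-norm spherical harmonics of a given degree, whether they depend on one direction or on all $d$ of them. We therefore ask:

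\begin{center}
\emph{Is the reciprocal of the alignment the true cost of symmetry?\\ If the cost is higher, what determines it?}
\end{center}

\paragraph{Summary of this work} The cost can be as large as the square of $1/\cC$, and higher moments of the orbit detect this. We prove a master theorem with a free moment parameter $q$, whose case $q=2$ gives the theorem of \cite{AB22} up to an absolute constant. With larger $q$ we determine the cost of rotational symmetry for most spherical harmonics of each fixed degree. Its exponent is in general not an integer. Sections~\ref{sec:c1} and~\ref{sec:c2} describe the lower and upper bounds.

\subsection{Related work}

Equivariance was used for sample complexity lower bounds in \cite{Ng04,LZA21}. For noisy GD, Abbe and Sandon \cite{AS20} introduced the comparison with a ``junk flow'' trained on uninformative labels, and \cite{AB22} developed it into the theorem that we improve. Recent applications of this circle of ideas, to the M\"obius function \cite{Poz26} and to statistical queries for multi-index models \cite{LM26}, also rest on second moments over the orbit. We know of no earlier bound for general groups that goes past the order $1/\cC$. The hardness results of \cite{ACHK25,SS25,BS26} go beyond symmetry or dispense with injected noise, but need assumptions on the architecture, the loss or the trajectory. They are incomparable with ours.

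Large deviations and high moments of correlations appear in the statistical dimension of \cite{FGRVX17} and in \cite{BBHLS21}. There they control the number of queries to an oracle with a fixed adversarial tolerance. We have Gaussian noise and a total budget that may be split among queries in any way, as in adaptive sensing \cite{ACD13}. In that model the rate $d^2$ for an unknown unit vector is known from linear bandits, and \cite{RHJR24} treats ridge functions of one hidden direction. Our theorem applies to an arbitrary prior.

Several tools are borrowed. Gaussian mixtures of likelihood ratios are standard in upper bounds for online regression and bandits \cite{KN04,APS11}; we use them for a lower bound. Truncated likelihood ratios were used against adaptive queries in \cite{SER18}. Our estimate for random targets combines Maurey's empirical method with chaining in the spirit of \cite{KMR14}. It transfers Gaussian hypercontractivity to the rotation group by a coupling, an idea used in \cite{EKLM24}. Emulating an algorithm by GD on a designed network goes back to \cite{AS20}.

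\subsection{Contribution 1: Higher-moment lower bounds for noisy GD}\label{sec:c1}

We keep the setting of \cite{AB22}. A model $\fNN(\cdot;\theta):\cX\to\R$ with $\theta\in\R^p$ is trained on the loss $\ell_\cD(\theta)=\E_\cD[(y-\fNN(x;\theta))^2]$. Starting from $\theta^0\sim\mu_\theta$, it takes $k$ steps
\begin{equation}\label{GD}
\theta^{t+1}=\theta^t+\eta\,\E_\cD\big[(y-\fNN(x;\theta^t))\,\Pi_R\nabla_\theta\fNN(x;\theta^t)\big]+\xi^t,\tag{GD}
\end{equation}
where $\Pi_R$ projects onto the ball of radius $R$ and the $\xi^t\sim\cN(0,\tau^2I)$ are independent. The hyperparameters enter all bounds through the \emph{budget}
\[
B=k\eta^2R^2/\tau^2 .
\]
When $\eta,R,\tau$ are constants, the budget is proportional to the number of steps.

\begin{definition}[$G$-alignment of order $q$]
Let $G$ be a compact group, $\mu_\cX$ a $G$-invariant distribution, and $f\in L^2(\mu_\cX)$. For $q\ge2$ and $g$ drawn from the Haar measure, let
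\[
\cC_q(f;G)=\sup_{h\in L^2(\mu_\cX),\ \|h\|=1}\big(\E_g|\ip{f\circ g}{h}|^q\big)^{2/q}.
\]
\end{definition}

The alignment of \cite{AB22} is $\cC_2$. Their Theorem~3.1 bounds the probability that training beats a $G$-invariant baseline by $\eps$ by
\begin{equation}\label{eq:old}
\frac{\cC_2}{\eps}+\frac12\sqrt{B\,\cC_2}.
\end{equation}

\begin{theorem}[Informal statement of Theorem~\ref{thm:main}]
Under the same hypotheses, and for every $q\ge2$, that probability is at most $(8\cC_q/\eps)^{q/2}+(32B\cC_q/q^2)^{q/2}$.
\end{theorem}

The factor $q^2$ is the source of the gain. In our applications $\cC_q$ grows linearly in $q$, as it would for a Gaussian vector, so a threshold of $q/\cC_q$ would not improve on $1/\cC_2$. The threshold $q^2/\cC_q$ improves on it by a factor of $q$, and $q$ can be a power of the dimension.

\paragraph{Proof ideas} The proof of \eqref{eq:old} shows that training is close in total variation to the junk flow. That argument stops once training has acquired a bit of information, while we must follow training until it has acquired about $q$ bits. We replace the junk flow by training on a \emph{Gaussian random target}. Against this reference, the log-likelihood ratio of any target $u$ is bounded by an affine function of $\ip{u}{m}$, where $m$ is the Gaussian posterior mean. The vector $m$ is a martingale, and it stays short however the gradients are chosen. A large likelihood ratio thus forces $u$ to correlate with a short vector that is independent of it under the reference measure. The alignment of order $q$ bounds the probability of that event.

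\paragraph{Application: Lipschitz and low-influence targets} Concentration of measure on the group bounds all the $\cC_q$ at once. We deduce that, in the natural scaling, every Lipschitz target on the sphere needs budget $\Omega(\eps d^2)$. So does every bounded-degree target on the hypercube with influences $O(1/d)$. See Section~\ref{sec:lip}.

\paragraph{Application: Random spherical harmonics} For a random harmonic of degree $l$, we show that $\cC_q$ is at most $q/d^l$, up to logarithms, until $q=d^{l/(l-1)}$. This gives the lower bound $d^{l^2/(l-1)}$. See Section~\ref{sec:random}.

\subsection{Contribution 2: Matching upper bounds}\label{sec:c2}

We show that these exponents are attained. The table gives the least budget with which rotation-equivariant GD halves the loss on a unit-norm target.

\begin{center}
\begin{tabular}{lcc}
\toprule
Target on $\Sph$ & Lower bound from \eqref{eq:old} & Least budget\\
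\midrule
linear function & $d$ & $\Theta(d^2)$\\
traceless quadratic form with flat spectrum & $d^2$ & $\Theta(d^4)$\\
random harmonic of degree $3$ & $d^3$ & $\tilde\Theta(d^{9/2})$\\
random harmonic of degree $l\ge3$ & $d^l$ & $\tilde\Theta(d^{\,l+1+1/(l-1)})$\\
\bottomrule
\end{tabular}
\end{center}

\paragraph{Proof idea} The learner faces a known tensor in an unknown orientation. Restricted to $a$ coordinates, the tensor has about $a^l$ entries and depends on about $ad$ unknowns. Once $a$ passes $d^{1/(l-1)}$, measuring those entries at a price of $d^l$ each reveals $a$ rows of the rotation. Given these rows, a larger block of entries lies near a known low-dimensional subspace and is cheap to measure. After $O(\log\log d)$ such rounds the whole tensor is known.

\section{Preliminaries}

\paragraph{Notation} We write $\|\cdot\|$ for Euclidean and $L^2$ norms, $\|\cdot\|_F$ for the Frobenius (Hilbert--Schmidt) norm, and $\|X\|_q=(\E|X|^q)^{1/q}$. The sphere $\Sph$ and the hypercube $\{\pm1\}^d$ carry the uniform probability measure. Constants $c,C>0$ may change between occurrences. They are absolute in Theorem~\ref{thm:lip} and Lemma~\ref{lem:generic}, and may otherwise depend on the fixed degree $l$. Asymptotics are for $d\to\infty$. We assume that all $L^2$ spaces are separable, all maps are jointly measurable, and $\fNN(\cdot;\theta)\in L^2$ for each $\theta$.

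\subsection{Equivariance and the cost of a target}

GD is $G$-equivariant if the map $\cD\mapsto\fNN(\cdot;\theta^k)$ satisfies Definition~\ref{def:equi}. A sufficient condition is that each $g\in G$ acts on $\R^p$ by a linear isometry that preserves $\mu_\theta$ and satisfies
\begin{equation}\label{eq:equi}
\fNN(g(x);g\theta)=\fNN(x;\theta).
\end{equation}
Indeed, the isometry commutes with clipping and preserves the law of the noise, so it maps a trajectory on $\cD$ to a trajectory on $g(\cD)$. In particular, GD on an FC network with an i.i.d.\ first layer is sign-flip equivariant if those weights are symmetric, and $SO(d)$-equivariant if they are centered Gaussian \cite[Proposition~2.5]{AB22}.

\begin{definition}
For $f\in L^2(\Sph)$, let $\cost(f,\eps)$ be the infimum of $B$ over all architectures, initializations and hyperparameters such that GD is $SO(d)$-equivariant and, when trained on the law of $(x,f(x))$, has loss at most $\|f\|^2-\eps$ with probability at least $9/10$.
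\end{definition}

The architecture may depend on $f$, so this quantity measures the cost of the symmetry alone.

\subsection{Spherical harmonics and standard inequalities}

Let $\cV=\cV_{d,l}$ be the space of spherical harmonics of degree $l\ge1$, and let $N=\dim\cV=\Theta(d^l)$. It is an irreducible representation of $O(d)$, and its elements have mean zero. We identify it with the space of symmetric traceless tensors in $(\R^d)^{\otimes l}$. The tensor $T$ corresponds to a fixed multiple of $x\mapsto\ip{T}{x^{\otimes l}}$, chosen so that the identification is an isometry. Then $f\mapsto f\circ g^{-1}$ corresponds to $T\mapsto g^{\otimes l}T$. We write $\Pi$ for the orthogonal projection of $(\R^d)^{\otimes l}$ onto $\cV$.

We use the following known results.
\begin{itemize}
\item[(F1)] \emph{Concentration} \cite[Theorem~5.17]{Mec19}, \cite[Chapter~5]{BLM13}. Let $q\ge2$. If $F$ is $\Lambda$-Lipschitz on $(SO(d),\|\cdot\|_F)$ with $d\ge3$, then $\|F-\E F\|_q\le C\Lambda\sqrt{q/d}$. If $F:\{\pm1\}^d\to\R$ satisfies $\sum_i(F(s)-F(s^{(i)}))^2\le\Lambda^2$ for all $s$, where $s^{(i)}$ is $s$ with bit $i$ flipped, then $\|F-\E F\|_q\le C\Lambda\sqrt q$. A $1$-Lipschitz function of a standard Gaussian vector exceeds its mean by $t$ with probability at most $e^{-t^2/2}$.
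\item[(F2)] \emph{Hypercontractivity} \cite[Chapter~5]{Jan97}. A polynomial $P$ of degree $l$ in Gaussian variables satisfies $\|P\|_q\le q^{l/2}\|P\|_2$ for $q\ge2$. The same follows for $P\in\cV$ on $\Sph$, because the length and direction of a Gaussian vector are independent.
\item[(F3)] \emph{Matrix Bernstein} \cite[Theorem~6.1.1]{Tro15}. For $0<t\le1$, the average of $n$ i.i.d.\ $N\times N$ matrices of operator norm at most $1$ is farther than $t$ from its mean, in operator norm, with probability at most $2Ne^{-nt^2/4}$.
\item[(F4)] \emph{Hanson--Wright} \cite{RV13}. For a standard Gaussian vector $T$, we have $|\ip{T}{MT}-\tr M|\le C(\|M\|_F\sqrt t+\|M\|_\op t)$ with probability at least $1-2e^{-t}$.
\end{itemize}

\section{Lower bounds for learning with GD}

\begin{theorem}[GD lower bound using the alignment of order $q$]\label{thm:main}
Let $G$ be a compact group, and suppose that GD with architecture $\fNN$ and initialization $\mu_\theta$ is $G$-equivariant. Let $\mu_\cX$ be $G$-invariant, and let $f_*,\alpha\in L^2(\mu_\cX)$ with $\alpha\circ g=\alpha$ for all $g\in G$. Run \eqref{GD} with budget $B$ on the law $\cD$ of $(x,f_*(x))$, $x\sim\mu_\cX$. Then for all $\eps>0$ and all real $q\ge2$,
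\[
\PP\big[\ell_\cD(\theta^k)\le\|f_*-\alpha\|^2-\eps\big]\le\Big(\frac{8\,\cC_q}{\eps}\Big)^{q/2}+\Big(\frac{32\,B\,\cC_q}{q^2}\Big)^{q/2},
\]
where $\cC_q=\cC_q(f_*-\alpha;G)$.
\end{theorem}

The proof is in Appendix~\ref{app:main}. For $q=2$ the bound is $8\cC_2/\eps+8B\cC_2$. Whenever it is below $1$, it is at most $8$ times \eqref{eq:old}, and it has $B\cC_2$ in place of $\sqrt{B\cC_2}$. We call the event in the theorem \emph{success}, and apply the theorem in the following form.

\begin{corollary}\label{cor:main}
Suppose that $\cC_q\le vq$ for some $q\ge2$ and $v>0$. If $\eps\ge60vq$ and $B\le q/(240v)$, then the success probability is at most $2e^{-q}$.
\end{corollary}
\begin{proof}
Both bases in Theorem~\ref{thm:main} are at most $2/15<e^{-2}$.
\end{proof}

The proof of the theorem also extends to other losses and to inputs whose law is not invariant.

\begin{proposition}\label{prop:general}
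Let $L_\cD(\theta)=\E_\cD[L(\fNN(x;\theta),y)]$ for any loss $L$, and suppose that the iteration $\theta^{t+1}=\theta^t-\eta\,\E_\cD[\Pi_R\nabla_\theta L(\fNN(x;\theta^t),y)]+\xi^t$ is $G$-equivariant. Suppose that $\cD$ has a density $w\in L^2(\cD_0)$ with respect to some distribution $\cD_0$ with $g(\cD_0)=\cD_0$ for all $g$. Then, with $\cC_q=\cC_q(w-1;G)$ computed in $L^2(\cD_0)$, for all $\lambda\in\R$ and $q\ge2$,
\[
\PP[L_\cD(\theta^k)\le\lambda]\le e^q\sup_\theta\PP_g[L_{g(\cD)}(\theta)\le\lambda]+(32B\cC_q/q^2)^{q/2}.
\]
\end{proposition}

\subsection{Application: Lipschitz and low-influence targets}\label{sec:lip}

\begin{theorem}\label{thm:lip}
Let $\alpha$ be the mean of $f_*$, and consider one of the following two settings.
\begin{itemize}
\item[(i)] $\cX=\Sph$ with $d\ge3$, $G=SO(d)$, and $\|f_*\circ g-f_*\circ g'\|\le\Lambda\|g-g'\|_F$ for all $g,g'$. Put $v=C\Lambda^2/d$.
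\item[(ii)] $\cX=\{\pm1\}^d$, $G$ is the group of sign flips, $f_*$ has degree at most $l$, and $\sum_{S\ni i}\hat f_*(S)^2\le I$ for all $i$. Put $v=ClI$.
\end{itemize}
If $\eps\ge120v$ and $B\le\eps/(120v)^2$, then the success probability is at most $2\exp(-\eps/(60v))$.
\end{theorem}

\begin{proof}
By Corollary~\ref{cor:main} with $q=\eps/(60v)$, it suffices to show $\cC_q\le vq$. Fix a unit $h$, and let $F(g)=\ip{(f_*-\alpha)\circ g}{h}$. This has mean zero since $G$ acts transitively. In case (i), $F$ is $\Lambda$-Lipschitz and (F1) applies.

In case (ii), let $f_i=\sum_{S\ni i}\hat f_*(S)\chi_S$, where $\chi_S(x)=\prod_{j\in S}x_j$. Then $F(s)-F(s^{(i)})=2\ip{f_i\circ s}{h}$. The Gram matrix of the functions $f_i\circ s$ has nonnegative entries $\sum_{S\ni i,j}\hat f_*(S)^2$ and row sums at most $lI$, so its operator norm is at most $lI$. Hence $\sum_i(F(s)-F(s^{(i)}))^2\le4lI$, and (F1) applies.
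\end{proof}

If $f_*(x)=\phi(\sqrt d\,x)$ with $\phi:\R^d\to\R$ $1$-Lipschitz, then $\|f_*\circ g-f_*\circ g'\|^2\le d\,\E\|(g-g')x\|^2=\|g-g'\|_F^2$. Every such target, including a unit-norm linear function or a ReLU neuron, therefore needs budget $\Omega(\eps d^2)$ for $\eps\ge C/d$.

If $f_*\in\cV_{d,2}$ corresponds to the matrix $M$, we may take $\Lambda=2\|M\|_\op$. Say that the spectrum is flat if $\|M\|_F=1$ and $\|M\|_\op=O(d^{-1/2})$. An example for even $d$ is the normalization of $\sum_{i\le d/2}x_i^2-\sum_{i>d/2}x_i^2$. Such a target needs budget $\Omega(\eps d^4)$.

Together with Lemma~\ref{lem:linear} below, this gives, for both linear functions and flat quadratic forms,
\[
\cost(f_*,\eps)=\Theta(\eps N^2)\qquad\text{for }C/N\le\eps\le1/2 .
\]
Taking $\eps$ of order $q/N$ shows that the factor $q^2$ in Theorem~\ref{thm:main} cannot be replaced by any faster-growing function of $q$.

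\subsection{Application: The cost of a random spherical harmonic}\label{sec:random}

Every unit $f\in\cV$ has $\cC_2=1/N$ \cite[Lemma~3.7]{AB22}, so \eqref{eq:old} gives a lower bound of order $d^l$. Passing to a subgroup or changing the baseline does not help at constant loss. The orbit of $f-\alpha$ spans at most $N+1$ dimensions, which forces $\cC_2\ge\|f-\alpha\|^2/(N+1)$.

\begin{theorem}\label{thm:random}
Fix $l\ge3$, and draw $f$ uniformly from the unit sphere of $\cV_{d,l}$. With probability $1-o(1)$, for all $\eps\in[d^{-l}\log^4d,\ 0.99]$,
\[
\frac{c}{\log^6d}\ \le\ \frac{\cost(f,\eps)}{\min\{\eps d^{2l},\ d^{l^2/(l-1)}\}}\ \le\ \log^Cd .
\]
Moreover, let $q_*=\lfloor d^{l/(l-1)}\rfloor$. For such $f$, $SO(d)$-equivariant GD with budget at most $c\,d^{l^2/(l-1)}/\log^3d$ reaches loss $1-q_*d^{-l}\log^4d$ with probability at most $2e^{-q_*}$.
\end{theorem}

Up to logarithmic factors, the theorem describes two regimes. Below the budget $d^{l^2/(l-1)}$, no equivariant network does better than a linear model, which decreases the loss by only $B/d^{2l}=o(1)$. Just above that budget, the best achievable loss drops to $o(1)$. The lower bound rests on the next estimate, proved in Appendix~\ref{app:random}.

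\begin{lemma}\label{lem:random}
With probability $1-o(1)$, we have $\cC_q(f;SO(d))\le C\,d^{-l}\big(q+(q/d)^l\big)\log^3d$ for all integers $q\ge2$.
\end{lemma}

\begin{proof}[Proof of the lower bounds in Theorem~\ref{thm:random}]
For $q\le q_*$ we have $(q/d)^l\le q$, so $\cC_q\le vq$ with $v=Cd^{-l}\log^3d$. Apply Corollary~\ref{cor:main} with $\alpha=0$ and $q=\min\{q_*,\lfloor\eps/(60v)\rfloor\}$, which is at least $2$ for large $d$. This gives $\cost(f,\eps)\ge q/(240v)$, as required. For $\eps=q_*d^{-l}\log^4d$ we have $q=q_*$, which gives the last statement.
\end{proof}

\section{Upper bounds for learning with GD}

The first regime is attained by one step on a linear model.

\begin{lemma}\label{lem:linear}
For every unit $f\in\cV$ and $100/N\le\eps\le1/2$, we have $\cost(f,\eps)\le16\eps N^2$.
\end{lemma}
\begin{proof}
Let $\fNN(x;\theta)=\sum_j\theta_j\psi_j(x)$ for an orthonormal basis $(\psi_j)$ of $\cV$, and let $\theta^0=0$. Condition \eqref{eq:equi} holds. The sum $\sum_j\psi_j(x)^2$ is rotation invariant and hence equals $N$, so $R=\sqrt N$ causes no clipping. Take one step with $\eta=2\eps$ and $\tau^2=\eps/(4N)$, which has budget $16\eps N^2$. The output is $\eta f+\tau Z$ with $Z$ standard Gaussian in $\cV$. Its loss is at most $1-2\eps+2\tau|\ip fZ|+\tau^2\|Z\|^2$. With probability at least $9/10$ we have $|\ip fZ|\le5$ and $\|Z\|^2\le2N$, and then each of the last two terms is at most $\eps/2$.
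\end{proof}

The second regime uses features that change during training. The proof is in Appendix~\ref{app:upper}.

\begin{theorem}\label{thm:upper}
Fix $l\ge3$, and draw $f$ uniformly from the unit sphere of $\cV_{d,l}$. With probability $1-o(1)$ there are an architecture, an initialization and hyperparameters such that GD is $SO(d)$-equivariant, has budget at most $d^{l^2/(l-1)}\log^Cd$, and reaches loss $O(1/\log d)$ on $f$ with probability $1-o(1)$.
\end{theorem}

Since $l^2/(l-1)<2l$ for $l\ge3$, these two results give the upper bound in Theorem~\ref{thm:random}.

\section{Discussion}

The improvement in the budget is polynomial in our applications. This is unavoidable for weak learning on the sphere and the hypercube, where \cite{AB22} already determined which targets have polynomial cost. Like their theorem, ours needs injected noise.

The architecture in Theorem~\ref{thm:upper} depends on the target, and we do not claim that it can be evaluated efficiently. Its role is to show that no argument using only equivariance and the budget can give a larger exponent. Whether ordinary FC networks attain that exponent is open.

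Finally, we have proved sharpness for most harmonics, and not for each one. It would be interesting to know whether some harmonic of degree $l$ is polynomially more expensive than a random one, and to find the corresponding exponents for permutation symmetry.

\appendix

\section{Lower bound for GD, proof of Theorem~\ref{thm:main} and generalization}\label{app:main}

We prove a more general statement, which involves neither a group nor a network.

\begin{definition}
A \emph{measurement scheme} of budget $B>0$ on a separable real Hilbert space $H$ draws a random seed and then interacts with an unknown $u\in H$ for $k$ rounds. In round $t$ it chooses a linear map $A_t:H\to\R^p$ as a function of the seed and $Y_1,\dots,Y_{t-1}$. It then observes $Y_t=A_tu+Z_t$ with a fresh $Z_t\sim\cN(0,I)$. We require $\sum_t\|A_t\|_F^2\le B$ for every transcript. The transcript consists of the seed and $Y_1,\dots,Y_k$, and $\PP_u$ denotes its law.
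\end{definition}

\begin{theorem}\label{thm:scheme}
Let $g$ be a random index, let $u_g\in H$, let $q\ge2$, and put $\cC_q=\sup_{\|h\|=1}(\E_g|\ip{u_g}{h}|^q)^{2/q}$. Let $E_g$ be sets of transcripts such that each fixed transcript lies in $E_g$ with probability at most $\beta$ over $g$. Then every scheme of budget $B$ satisfies
\[
\E_g\,\PP_{u_g}[E_g]\le e^q\beta+(32B\cC_q/q^2)^{q/2}.
\]
\end{theorem}

\subsection{Proofs of Theorem~\ref{thm:main} and Proposition~\ref{prop:general}}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $H=L^2(\mu_\cX)$, and abbreviate $\phi_t(x)=\Pi_R\nabla_\theta\fNN(x;\theta^{t-1})$. On the target $\alpha+u$, the update \eqref{GD} reads
\[
\theta^t=\theta^{t-1}+\eta\,\E_x[(\alpha(x)-\fNN(x;\theta^{t-1}))\phi_t(x)]+\tau Y_t,
\]
where $Y_t=A_tu+\xi^{t-1}/\tau$ and $A_tu=(\eta/\tau)\E_x[u(x)\phi_t(x)]$. We have $\|A_t\|_F^2=(\eta/\tau)^2\E_x\|\phi_t(x)\|^2\le\eta^2R^2/\tau^2$. So GD is a scheme of budget $B$ with seed $\theta^0$, and $\hat u=\fNN(\cdot;\theta^k)-\alpha$ is a function of the transcript.

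Draw $g$ from the Haar measure. Let $u_g=(f_*-\alpha)\circ g=f_*\circ g-\alpha$, and let $E_g=\{\|u_g-\hat u\|^2\le\|u_g\|^2-\eps\}$. By equivariance and the invariance of $\mu_\cX$, the probability $\PP_{u_g}[E_g]$ equals the success probability on $f_*$ for every $g$.

On $E_g$ we have $\hat u\ne0$ and $2\ip{u_g}{\hat u}\ge\eps+\|\hat u\|^2\ge2\sqrt\eps\,\|\hat u\|$. For fixed $\hat u$, Markov's inequality bounds the probability of this over $g$ by $\beta=(\cC_q/\eps)^{q/2}$. Apply Theorem~\ref{thm:scheme} and $e^2\le8$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:general}]
The distribution $g(\cD)$ has density $1+u_g$ with respect to $\cD_0$, where $u_g=(w-1)\circ g^{-1}$. As above, training on it is a scheme of budget $B$ on $L^2(\cD_0)$, now with $A_tu=-(\eta/\tau)\E_{\cD_0}[u\,\Pi_R\nabla_\theta L]$. Apply Theorem~\ref{thm:scheme} to $E_g=\{L_{g(\cD)}(\theta^k)\le\lambda\}$. By equivariance, $\PP_{u_g}[E_g]$ does not depend on $g$.
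\end{proof}

\subsection{Proof of Theorem~\ref{thm:scheme}}

We may fix the seed and assume $\cC_q<\infty$. We may also assume that $H$ is finite-dimensional. To see this, let $u^{(n)}$ be the projection of $u$ onto the first $n$ vectors of an orthonormal basis. The chain rule gives $\mathrm{KL}(\PP_u\|\PP_{u^{(n)}})\le B\|u-u^{(n)}\|^2/2\to0$. By Pinsker's inequality and dominated convergence, it suffices to prove the bound for the vectors $u_g^{(n)}$ with the same sets $E_g$. Projection does not increase $\cC_q$.

Next we pass to continuous time, so that likelihood ratios have no jumps. Put $A(s)=A_t$ for $s\in(t-1,t]$. Extend $\PP_u$ to the law of the path $(Y(s))_{0\le s\le k}$ given by $dY(s)=A(s)u\,ds+dW(s)$, where $W$ is a standard Brownian motion, $Y(0)=0$, and $Y_t=Y(t)-Y(t-1)$. Let $\mathcal F_s$ be the filtration of the path, and define
\[
U_s=\int_0^sA(r)^\top dY(r),\qquad S_s=\int_0^sA(r)^\top A(r)\,dr .
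\]
Then $S_s\succeq0$ and $\tr S_s\le B$. By Girsanov's theorem, the density of $\PP_u$ with respect to $\PP_0$ on $\mathcal F_s$ is $\exp(\ip{u}{U_s}-\frac12\ip{u}{S_su})$.

For $\kappa>0$, let $\QQ_\kappa$ be the mixture of the laws $\PP_v$ over $v\sim\cN(0,\kappa I)$. Completing the square, its density with respect to $\PP_0$ on $\mathcal F_s$ is
\begin{equation}\label{eq:mixture}
D_s^\kappa=\det(I+\kappa S_s)^{-1/2}\exp\Big(\tfrac12\ip{U_s}{(\kappa^{-1}I+S_s)^{-1}U_s}\Big).
\end{equation}
The posterior mean of $v$ given $\mathcal F_s$ is $m_s=(\kappa^{-1}I+S_s)^{-1}U_s$, so $m_s$ is a continuous $\QQ_\kappa$-martingale. Let $L_s(u)$ be the density of $\PP_u$ with respect to $\QQ_\kappa$ on $\mathcal F_s$. It is continuous in $s$, and $L_0(u)=1$.

\begin{lemma}[A large likelihood ratio forces correlation]\label{lem:ratio}
For all $u$ and $s$, we have $\log L_s(u)\le\kappa B/2+\ip{u}{m_s}/\kappa$.
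\end{lemma}

\begin{lemma}[The posterior mean is short]\label{lem:short}
We have $\E_{\QQ_\kappa}\|m_k\|^q\le(2\kappa q/e)^{q/2}e^{\kappa B/2}$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:scheme}]
Take $\kappa=q/(2B)$ and $\QQ=\QQ_\kappa$. Let $\sigma_g$ be the first time at which $L_s(u_g)=e^q$, with $\sigma_g=\infty$ if there is none in $[0,k]$. On $\{\sigma_g=\infty\}$ we have $L_k(u_g)\le e^q$. By optional stopping, $\PP_{u_g}[\sigma_g\le k]=e^q\,\QQ[\sigma_g\le k]$. Therefore
\[
\PP_{u_g}[E_g]\le e^q\,\QQ[E_g]+e^q\,\QQ[\sigma_g\le k].
\]
Since $\QQ$ does not depend on $g$, we have $\E_g\QQ[E_g]\le\beta$. For the second term we use (a) Lemma~\ref{lem:ratio} with $\kappa B/2=q/4$, (b) Doob's maximal inequality, (c) the definition of $\cC_q$, and (d) Lemma~\ref{lem:short}:
\begin{align*}
e^q\,\E_g\QQ[\sigma_g\le k]
&\stackrel{(a)}{\le}e^q\,\E_g\QQ\Big[\sup_{s\le k}\ip{u_g}{m_s}\ge\tfrac34\kappa q\Big]
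\stackrel{(b)}{\le}e^q\big(\tfrac34\kappa q\big)^{-q}\,\E_\QQ\E_g|\ip{u_g}{m_k}|^q\\
&\stackrel{(c)}{\le}e^q\big(\tfrac34\kappa q\big)^{-q}\,\cC_q^{q/2}\,\E_\QQ\|m_k\|^q
\stackrel{(d)}{\le}\Big(\frac{64e^{3/2}}{9}\cdot\frac{B\cC_q}{q^2}\Big)^{q/2}.
\end{align*}
Finally, $64e^{3/2}/9<32$.
\end{proof}

\subsubsection{Proofs of auxiliary lemmas}

\begin{proof}[Proof of Lemma~\ref{lem:ratio}]
Drop the subscript $s$. Substituting $U=(\kappa^{-1}I+S)m$ into the two densities gives
\[
\log L(u)=\tfrac12\log\det(I+\kappa S)+\frac{\ip um}{\kappa}-\frac{\|m\|^2}{2\kappa}-\tfrac12\ip{u-m}{S(u-m)} .
\]
The last two terms are nonpositive, and $\log\det(I+\kappa S)\le\kappa\tr S\le\kappa B$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:short}]
We compare $\QQ_\kappa$ with $\QQ_{2\kappa}$. For every $x\ge0$,
\[
\frac1{(2\kappa)^{-1}+x}-\frac1{\kappa^{-1}+x}\ge\frac1{2\kappa(\kappa^{-1}+x)^2}
\qquad\text{and}\qquad
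\frac{1+\kappa x}{1+2\kappa x}\ge e^{-\kappa x}.
\]
Applying these to the eigenvalues of $S_k$ in \eqref{eq:mixture} yields $D_k^{2\kappa}/D_k^\kappa\ge\exp(\|m_k\|^2/(4\kappa)-\kappa B/2)$. The left side has expectation $1$ under $\QQ_\kappa$, so $\E_{\QQ_\kappa}\exp(\|m_k\|^2/(4\kappa))\le e^{\kappa B/2}$. Now use $y^{q/2}\le(q/(2e))^{q/2}e^y$ with $y=\|m_k\|^2/(4\kappa)$.
\end{proof}

\section{Alignment of a random target, proof of Lemma~\ref{lem:random}}\label{app:random}

For a continuous orthogonal representation $\pi$ of a compact group on $\R^N$, define
\[
F_q=\sup_{\|M\|_F=1}\|\tr(M^\top\pi(g))\|_q .
\]
Lemma~\ref{lem:random} follows from the next two lemmas, since $N=\Theta(d^l)$ and $g^{-1}$ has the same law as $g$.

\begin{lemma}\label{lem:generic}
Let $f$ be a uniformly random unit vector in $\R^N$. With probability $1-o(1)$ as $N\to\infty$, for all integers $q\ge2$,
\[
\sup_{\|h\|=1}\|\ip{\pi(g)f}{h}\|_q^2\le C\,\frac{(q+F_q^2)\log^3N}{N}.
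\]
\end{lemma}

\begin{lemma}\label{lem:Fq}
For the representation of $SO(d)$ on $\cV_{d,l}$, we have $F_q^2\le2\,l!\,(3q/d)^l$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:generic}]
Write $f=T/\|T\|$ with $T\sim\cN(0,I_N)$. Let $q'=q/(q-1)$ and $\cK=\{\E_g[\varphi(g)\pi(g)]:\|\varphi\|_{q'}\le1\}$. By duality,
\[
\Phi_q(T):=\sup_{\|h\|=1}\|\ip{\pi(g)T}{h}\|_q=\sup_{M\in\cK}\|MT\|,
\]
and every $M\in\cK$ satisfies $\|M\|_\op\le1$ and $\|M\|_F\le F_q$.

\emph{Covering $\cK$.} We claim that for $0<\sigma\le1$, the set $\cK$ contains a $\sigma$-net in operator norm of size at most $\exp(Cq\sigma^{-2}\log N)$. Let $\nu$ be the product of the Haar measure and the uniform measure on $\{-1,0,1\}$. Given $M=\E_g[\varphi(g)\pi(g)]\in\cK$, define a probability density $w$ with respect to $\nu$ by
\[
w(g,1)=3\varphi_+(g),\qquad w(g,-1)=3\varphi_-(g),\qquad w(g,0)=3(1-\|\varphi\|_1).
\]
Then $\|w\|_{q'}\le3$, and $s\,\pi(g)$ has mean $M$ when $(g,s)\sim w\,d\nu$.

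Let $n=\lceil16\sigma^{-2}\log(4N)\rceil$. Let $\Omega_M$ be the set of tuples $(g_i,s_i)_{i\le n}$ with $\|\frac1n\sum_is_i\pi(g_i)-M\|_\op\le\sigma/2$. By (F3) and H\"older's inequality,
\[
\tfrac12\le\int_{\Omega_M}w^{\otimes n}\,d\nu^{\otimes n}\le3^n\,\nu^{\otimes n}(\Omega_M)^{1/q},
\]
so $\nu^{\otimes n}(\Omega_M)\ge6^{-qn}$. Matrices at distance more than $\sigma$ have disjoint sets $\Omega_M$. A maximal family of such matrices thus has at most $6^{qn}$ members, and it is a $\sigma$-net. This proves the claim.

\emph{Chaining.} Let $J=\lceil\log_2N\rceil$, and fix a net as above for each $\sigma=2^{-j}$, $1\le j\le J$. For $M\in\cK$, let $M_j$ be a nearest point in the $j$-th net. Let $W_0=\{0\}$. Let $W_j$ be spanned by $W_{j-1}$ and the right singular vectors of $M_j$ with singular value above $2^{-j}$. Then:
\begin{itemize}
\item $\dim W_j\le\sum_{i\le j}4^iF_q^2\le2\cdot4^jF_q^2$;
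\item $\|Mx\|\le2^{1-j}\|x\|$ for all $x\perp W_j$;
\item as $M$ varies, $W_j$ takes at most $\exp(Cq4^j\log N)$ values.
\end{itemize}
Let $T_j$ be the projection of $T$ onto $W_j$. By the first and third properties and Gaussian concentration, $\E\sup_M\|T_j\|\le C2^j(F_q+\sqrt{q\log N})$. We have $T_j-T_{j-1}\perp W_{j-1}$ and $T-T_J\perp W_J$, so the second property gives
\[
\|MT\|\le\sum_{j=1}^J2^{2-j}\|T_j\|+2^{1-J}\|T\| .
\]
Hence $\E\,\Phi_q(T)\le C(F_q+\sqrt{q\log N})\log N$.

The function $\Phi_q$ is $1$-Lipschitz, so it exceeds its mean by $\sqrt q\log N$ with probability at most $\exp(-q\log^2N/2)$. These probabilities sum to $o(1)$ over integers $q\ge2$. Also $\|T\|^2\ge N/2$ with probability $1-o(1)$, and the lemma follows.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:Fq}]
View $M$ as an operator on $(\R^d)^{\otimes l}$ with $M=\Pi M\Pi$ and $\|M\|_F=1$. For $X\in\R^{d\times d}$, let $P(X)=\tr(M^\top X^{\otimes l})$. Let $\Gamma$ be a $d\times d$ standard Gaussian matrix. As a tensor of order $l$ over $\R^{d\times d}$, $M$ is symmetric and traceless. So $P(\Gamma)$ lies in the $l$-th Wiener chaos and $\E P(\Gamma)^2=l!$. By (F2), $\|P(\Gamma)\|_q^2\le l!\,q^l$.

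Write the polar decomposition $\Gamma=gS$, where $g$ is Haar distributed on $O(d)$ and independent of $S=(\Gamma^\top\Gamma)^{1/2}$. The operator $\Pi\,\E[S^{\otimes l}]\,\Pi$ is self-adjoint and commutes with $O(d)$. By irreducibility it equals $\lambda\Pi$ for some $\lambda$. Since $\Pi$ commutes with $g^{\otimes l}$, we obtain $\E[P(\Gamma)\mid g]=\lambda P(g)$. Jensen's inequality then gives $\lambda^2\|P(g)\|_q^2\le l!\,q^l$.

To bound $\lambda$, let $z=(e_1+ie_2)/\sqrt2$. As $z^\top z=0$, the unit tensor $z^{\otimes l}$ lies in the complexification of $\cV$. Therefore
\[
\lambda=\E(z^*Sz)^l\ge(\E\,z^*Sz)^l=(\E\tr S/d)^l .
\]
We have $\E\tr S^2=d^2$ and $\E\tr S^4=d^2(2d+1)\le3d^3$. H\"older's inequality gives $(\E\tr S)^2\ge(\E\tr S^2)^3/\E\tr S^4\ge d^3/3$. Thus $\lambda^2\ge(d/3)^l$. Conditioning on $g\in SO(d)$ multiplies $\|P(g)\|_q^2$ by at most $2^{2/q}\le2$.
\end{proof}

\section{Upper bound for random harmonics, proof of Theorem~\ref{thm:upper}}\label{app:upper}

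Write $f=T/\|T\|$ with $T$ standard Gaussian in $\cV$, and put $T_g=g^{\otimes l}T$ for $g\in O(d)$. We first show that blocks of $T_g$ determine rows of $g$. We then build a measurement scheme, and finally realize it by GD.

\subsection{Blocks of a random tensor}

Let $P_a$ be the projection of $\R^d$ onto the first $a$ coordinates. Let $\rho_a(g,g')=\tr(g^\top P_ag')/a\in[-1,1]$ be the average inner product of the first $a$ rows of $g$ and $g'$. For $a\le b\le d$, the \emph{block} $(a,b)$ is the projection $Q=P_b\otimes P_a^{\otimes(l-1)}$, which has rank $n=ba^{l-1}$.

\begin{lemma}\label{lem:blocks}
With probability $1-o(1)$, we have $N/2\le\|T\|^2\le2N$ and the following holds. For all blocks $(a,b)$ with $a^{l-1}\ge d\log d$ and all $g,g'\in O(d)$,
\[
\Big|\frac{l!}{2n}\|Q(T_g-T_{g'})\|^2-\big(1-\rho_b(g,g')\rho_a(g,g')^{l-1}\big)\Big|\le C\Big(\frac1a+\sqrt{\frac{d\log d}{a^{l-1}}}\Big).
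\]
\end{lemma}

\begin{proof}
Expanding the square, it suffices to show that $(l!/n)\ip{QT_g}{QT_{g'}}$ is within the stated error of $\rho_b\rho_a^{l-1}$ for all $g,g'$. We have $\ip{QT_g}{QT_{g'}}=\ip{T}{MT}$, where
\[
M=(g^\top P_bg')\otimes(g^\top P_ag')^{\otimes(l-1)},\qquad\|M\|_\op\le1,\qquad\|M\|_F^2=n .
\]

\emph{The mean} is $\tr(\Pi M)$. Write $\Pi=\Pi_{\rm sym}-\Pi'$, where $\Pi_{\rm sym}$ averages over the $l!$ permutations of the factors. Each permutation contributes to $l!\tr(\Pi_{\rm sym}M)$ a product of traces, one per cycle. The identity contributes $n\rho_b\rho_a^{l-1}$. Any other permutation has at most $l-1$ cycles. The cycle through the first factor gives a trace of size at most $b$, and each other cycle gives at most $a$. So that permutation contributes at most $n/a$ in absolute value.

The operator $\Pi'$ is an orthogonal projection that commutes with $O(d)$. It annihilates $e_{i_1}\otimes\dots\otimes e_{i_l}$ when the indices are distinct, since the symmetrization of that tensor is traceless. At most $l^2n/a$ index tuples in the block have a repetition. By Cauchy--Schwarz, $|\tr(\Pi'M)|\le\|Q\Pi'\|_F^2\le l^2n/a$. Altogether, $(l!/n)\tr(\Pi M)=\rho_b\rho_a^{l-1}+O(1/a)$.

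\emph{The fluctuation.} The tensor $QT_g$ depends only on the first $b$ rows of $g$. These have a $d^{-2l}$-net in Frobenius norm of size at most $\exp(Cbd\log d)$. When $\|T\|^2\le2N$, moving $g,g'$ to the net changes $\ip{T}{MT}$ by $O(d^{-l})$. Apply (F4) to $\Pi M\Pi$, with $t$ a large constant times $bd\log d$, and note that $t=O(n)$. The deviation is $O(\sqrt{nbd\log d})$, which after division by $n$ is the stated error. A union bound over pairs of net points and over $a,b$ completes the proof.
\end{proof}

From now on we fix a tensor $T$ satisfying Lemma~\ref{lem:blocks}.

\subsection{The measurement scheme}

Let $\delta=(\log d)^{-K}$ for a constant $K=K(l)$ chosen below, and let $a_*=d^{1/(l-1)}$. Define
\[
a_0=a_1=\big\lceil a_*(\delta^{-2}\log d)^{1/(l-1)}\big\rceil,\qquad a_{t+1}=\min\{d,\lceil a_t^2/a_*\rceil\}\quad(t\ge1).
\]
Let $J$ be the first index with $a_{J-1}=d$. For large $d$ the ratio $a_t/a_*$ starts above $2$, and it is at least squared at each step until $a_t=d$. So $J\le\log_2\log_2d+3$. For $a\ge a_1$, the error term in Lemma~\ref{lem:blocks} is at most $C\delta$.

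Round $t\le J$ uses the block $(a,b)=(a_{t-1},a_t)$, with its projection $Q$ and rank $n$. It measures the projection of the unknown onto a subspace $\cL_t$ of the range of $Q$, of dimension at most $m_t$. In round $1$, $\cL_1$ is the whole range and $m_1=n$. In later rounds $m_t=bd$ and
\[
\cL_t=\big\{\big(P_bM\otimes(P_a\hat g_{t-1})^{\otimes(l-1)}\big)T:\ M\in\R^{d\times d}\big\}.
\]
Put $\sigma_t^2=\delta n/m_t$, and let $A_t:\cV\to\R^{d^l}$ be $\|T\|/\sigma_t$ times the orthogonal projection $\Pi_{\cL_t}$. On receiving the answer $y_t$, set
\[
\hat X_t=\sigma_t\Pi_{\cL_t}y_t,\qquad\hat g_t\in\operatorname*{argmin}_{g'\in O(d)}\|\hat X_t-QT_{g'}\| .
\]
The output is $\hat u=\Pi\hat X_J/\|T\|$.

\begin{lemma}\label{lem:scheme}
There is a choice of $K$ such that the following holds for large $d$. For all histories, $\|A_t\|_F^2\le B_0:=d^{l^2/(l-1)}\log^Cd$. Moreover, let $u=T_g/\|T\|$ with $g\in O(d)$, and suppose that each answer satisfies
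\begin{equation}\label{eq:answers}
\|\Pi_{\cL_t}(y_t-A_tu)\|\le3\sqrt{m_t}.
\end{equation}
Then $\|\hat u-u\|^2\le C/\log d$.
\end{lemma}

\begin{proof}
\emph{Budget.} We have $\|A_t\|_F^2\le2Nm_t^2/(\delta n)$. For $t=1$, $m_t^2/n=a_1^l\le da_*\log^Cd$. For $t\ge2$, we use $b\le2a^2/a_*$, $a\ge a_*$ and $l\ge3$ to get
\[
\frac{m_t^2}{n}=\frac{bd^2}{a^{l-1}}\le\frac{2d^2}{a_*^{l-2}}=2da_* .
\]
Since $d^l\cdot da_*=d^{l^2/(l-1)}$, the bound follows.

\emph{Accuracy.} Let $\gamma_t=C_1^t\delta$, where $C_1\ge1$ is a large constant depending only on $l$. By the bound on $J$, we can choose $K$ so that $\gamma_J\le1/\log d$. We prove by induction on $t\ge1$ that
\begin{equation}\label{eq:induction}
\|\hat X_t-QT_g\|^2\le\gamma_tn\qquad\text{and}\qquad|\rho_{a_t}(g,\hat g_t)|\ge1-\gamma_t .
\end{equation}

We first show that $QT_g$ is within squared distance $C\gamma_{t-1}n$ of $\cL_t$. For $t=1$ the distance is zero. For $t\ge2$, negating $\hat g_{t-1}$ does not change $\cL_t$, so we may assume $\rho_a(g,\hat g_{t-1})\ge1-\gamma_{t-1}$. Multiply the last $d-a$ rows of $\hat g_{t-1}$ on the left by an orthogonal matrix to obtain $g''\in O(d)$. Write $O=g''g^\top$ in blocks $O_{ij}$ of sizes $a$ and $d-a$. By the polar decomposition we can arrange $0\preceq O_{22}\preceq I$. Orthogonality of $O$ and the inequality $\|O_{11}-I\|_F^2\ge0$ give
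\[
\tr O_{22}\ge\|O_{22}\|_F^2=d-2a+\|O_{11}\|_F^2\ge d-3a+2\tr O_{11}.
\]
The diagonal entries of $O$ are at most $1$, so
\[
b\,(1-\rho_b(g,g''))\le d-\tr O\le3(a-\tr O_{11})\le3a\gamma_{t-1}.
\]
Thus $1-\rho_b(g,g'')\rho_a(g,g'')^{l-1}\le(l+2)\gamma_{t-1}$. Since $QT_{g''}\in\cL_t$, Lemma~\ref{lem:blocks} gives the claimed distance.

By \eqref{eq:answers}, $\|\hat X_t-\Pi_{\cL_t}QT_g\|^2\le9\sigma_t^2m_t=9\delta n$. Therefore $\|\hat X_t-QT_g\|^2\le C\gamma_{t-1}n$. By the choice of $\hat g_t$, we have $\|Q(T_g-T_{\hat g_t})\|\le2\|\hat X_t-QT_g\|$. Lemma~\ref{lem:blocks} now gives
\[
1-|\rho_b(g,\hat g_t)|\le1-\rho_b(g,\hat g_t)\rho_a(g,\hat g_t)^{l-1}\le C\gamma_{t-1}.
\]
The constants here do not depend on $C_1$ or $K$, so \eqref{eq:induction} holds when $C_1$ is large enough. In round $J$ we have $Q=I$ and $n=d^l\le C\|T\|^2$, which gives the bound on $\|\hat u-u\|^2$.
\end{proof}

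\subsection{Realizing the scheme by equivariant GD}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
\emph{Bounded features.} Write $A_tv=\E_x[v(x)h_t(x)]$ for $v\in\cV$, where $h_t:\Sph\to\R^{d^l}$ has coordinates in $\cV$ and $\E\|h_t\|^2\le B_0$. Let $j=\lceil10l\log d\rceil$ and $r=ej^{l/2}\sqrt{B_0}$. By (F2) and Minkowski's inequality, $\E\|h_t\|^j\le(r/e)^j$. Hence $\E[\|h_t\|^2\mathbf 1\{\|h_t\|>r\}]\le r^2e^{-j}\le1/4$ for large $d$.

Fix a smooth $\chi:[0,\infty)\to[0,1]$ that equals $1$ on $[0,1]$ and $0$ on $[2,\infty)$. Let $\bar h_t$ be $\chi(\|h_t\|/r)h_t$ minus its mean. Then $\bar h_t$ is smooth, $\E\bar h_t=0$, and $\|\bar h_t(x)\|\le4r$ for all $x$. Since elements of $\cV$ have mean zero, Cauchy--Schwarz gives
\begin{equation}\label{eq:trunc}
\|\E[v\bar h_t]-A_tv\|\le1/2\qquad\text{for every unit }v\in\cV .
\end{equation}

\emph{The architecture.} The parameters are $\theta=(W,s,z)\in\R^{d\times d}\times\R\times\R^{d^l}$. The matrix $W$ holds a random frame, $z$ accumulates the answers, and $s$ records the past values of $z$. Let $\zeta>0$ be small, and let $[z]$ be the nearest point to $z$ in the grid $\zeta\mathbb Z^{d^l}$. Fix a bijection $\code$ from finite lists of grid points to $\zeta^{-1}\mathbb Z$ that sends the empty list to $0$. Let $O_W=W(W^\top W)^{-1/2}$.

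Given $\theta$, let $(z_0,\dots,z_{t-1})$ be the list whose code is nearest to $s$. Put $z_t=[z]$, and treat $y_i=z_i-z_{i-1}$ for $1\le i\le\min\{t,J\}$ as the answers received by the scheme. These determine $\bar h_{t+1}$ if $t<J$, and $\hat u$ if $t\ge J$. Define
\[
\fNN(x;\theta)=\begin{cases}s-\code(z_0,\dots,z_t)+\ip{z-[z]}{\bar h_{t+1}(O_Wx)},&t<J,\\ \hat u(O_Wx),&t\ge J,\end{cases}
\]
and set $\fNN=0$ if $W$ is singular. This is smooth in $\theta$ outside a closed null set, which training avoids almost surely. Initialize $s^0=0$, $z^0=0$ and $W^0=g/\zeta$, with $g$ Haar distributed on $O(d)$. For $g'\in SO(d)$, the isometry $(W,s,z)\mapsto(Wg'^\top,s,z)$ preserves the initialization and satisfies \eqref{eq:equi}. So GD is $SO(d)$-equivariant.

\emph{The dynamics.} Take $\eta=\tau=1$, $R=4r+2$ and $k=J$. The budget is $J(4r+2)^2\le d^{l^2/(l-1)}\log^Cd$, whatever the value of $\zeta$. We now keep $d$ fixed and take $\zeta$ small. Implied constants may depend on $d$, but not on $\zeta$ or on the history, because $h_t$ ranges over a bounded subset of a finite-dimensional space. With probability tending to $1$ as $\zeta\to0$, all $J$ noise vectors have norm at most $\zeta^{-1/2}$. We work on this event.

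Suppose inductively that at time $t<J$ the parameter $s^t$ decodes to $([z^0],\dots,[z^{t-1}])$ and $W^t=W^0+O(\zeta^{-1/2})$. Then $O_{W^t}=g+O(\zeta^{1/2})$. The gradient of the model has components
\[
\partial_s\fNN=1,\qquad\nabla_z\fNN=\bar h_{t+1}(O_{W^t}x),\qquad\nabla_W\fNN=O(\zeta),
\]
so it is not clipped. The last two components have mean zero over $x$, because $\E_x\bar h_{t+1}(O_Wx)=0$ for every invertible $W$. The constant part of the residual therefore affects only $s$. With $u=f\circ g^{-1}=T_g/\|T\|$, the update \eqref{GD} becomes
\begin{align*}
s^{t+1}&=\code([z^0],\dots,[z^t])+\xi_s^t,\\
z^{t+1}&=z^t+\E[u\bar h_{t+1}]+O(\zeta^{1/2})+\xi_z^t,\\
W^{t+1}&=W^t+O(\zeta)+\xi_W^t .
\end{align*}
Distinct codes are at least $\zeta^{-1}$ apart, so the inductive hypothesis persists.

By \eqref{eq:trunc}, for small $\zeta$ the answer $y_{t+1}=[z^{t+1}]-[z^t]$ is within distance $1$ of $A_{t+1}u+\xi_z^t$. The vector $\xi_z^t$ is standard Gaussian and independent of $\cL_{t+1}$, and $m_{t+1}\ge d$. So $\|\Pi_{\cL_{t+1}}\xi_z^t\|\le2\sqrt{m_{t+1}}$ in all rounds, except with probability at most $Je^{-d/2}$. In that case \eqref{eq:answers} holds, and by Lemma~\ref{lem:scheme} the final loss is
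\[
\|f-\hat u\circ O_{W^J}\|^2=\|u-\hat u\|^2+O(\zeta^{1/2})\le C/\log d+O(\zeta^{1/2}).
\]
Choosing $\zeta=\zeta(d)$ small enough completes the proof.
\end{proof}

\end{document}
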